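# A short proof of Devroye's bound for the NEF-GHS rejection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Devroye's theorem that his rejection method for the NEF-GHS distribution has an expected number of iterations that is bounded uniformly over all shape parameters $\rho\ge1$ and all skewness parameters $\lambda$. The method has a fixed design constant $D$, and the theorem was originally proved for $D\ge4$. One trigonometric identity handles both tails, for every $D>1$ and with explicit constants. A brief supplement shows that uniform boundedness holds exactly when $D\ge1$.

## 1. Introduction

One of the six natural exponential families with a quadratic variance function is generated by the generalized hyperbolic secant (GHS) distribution (Morris, 1982). Its members, the NEF-GHS distributions, are indexed by $\rho>0$ and $\lambda\in\mathbb R$. They have mean $\rho\lambda$, variance $\sigma^2=\rho(1+\lambda^2)$, and density

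$$
f(x)=(1+\lambda^2)^{-\rho/2}\,e^{x\arctan\lambda}\;\frac{2^{\rho-2}}{\pi\Gamma(\rho)}\left|\Gamma\!\left(\frac{\rho+ix}{2}\right)\right|^2
$$

(see Harkness and Harkness, 1968, for $\lambda=0$).

For $\rho\ge1$, Devroye (1993) generates variates from $f$ by rejection from a curve with three exponential pieces, which are joined at $D$ standard deviations on either side of the mean. His main result, Theorem 1 of that paper, says that for fixed $D\ge4$ the area under this curve is bounded uniformly over $\rho\ge1$ and $\lambda\ge0$. Negative $\lambda$ is covered by symmetry. The proof treats the two tails by different estimates and divides the left tail into four cases. We know of no other proof for this curve.

This note gives a proof without those cases. The area of an exponential tail is its initial height divided by its rate of decay. At either junction $x$, put $w=(\rho+x^2/\rho)^{-1/2}$. For $\rho\ge1$ and $D>1$, we show that

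(i) the height is at most $0.56\,w$;

(ii) the rate of decay is at least $(D-1)w$.

Since $w$ cancels, we never need to know where the junction lies or how large $w$ is.

Sections 2 and 3 recall the method and state the theorem. Section 4 determines which values of $D$ can be used. All proofs are in Section 5, and none relies on a lemma of Devroye (1993). As in the original theorem, we count iterations and leave aside the cost of evaluating $f$.

## 2. A log-concave bound for the density

From now on, $\rho\ge1$ and $\lambda\in\mathbb R$. Following Devroye (1993), define

$$
g(x)=\frac{c}{\sqrt\rho}\,(1+\lambda^2)^{-\rho/2}\left(1+\frac{x^2}{\rho^2}\right)^{(\rho-1)/2}\exp\!\left(x\arctan\lambda-x\arctan\frac x\rho\right), \tag{1}
$$

where

$$
c=\frac{\sqrt\rho\,(\rho/e)^\rho}{\Gamma(\rho+1)}\,e^{1/(3\rho)} .
$$

In his notation, $c=C/\sqrt{2\pi}$. Stirling's inequality $\Gamma(\rho+1)\ge\sqrt{2\pi\rho}\,(\rho/e)^\rho$ gives

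$$
c\le e^{1/3}/\sqrt{2\pi}<0.56 .
$$

**Lemma G** (Devroye, 1993). *For $\rho\ge1$ and $\lambda\in\mathbb R$, the function $g$ is log-concave and $f\le g$.*

This lemma shows that the generator below is exact. It plays no part in the estimate of the area, and we reprove it only to keep the note self-contained.

## 3. The rejection method for the NEF-GHS distribution

Fix $D>0$ and set

$$
\delta=D\sigma,\qquad t_l=\rho\lambda-\delta,\qquad t_m=\rho\lambda,\qquad t_r=\rho\lambda+\delta .
$$

For $j\in\{l,m,r\}$, let $\lambda_j=g'(t_j)/g(t_j)$. The dominating curve is

$$
h(x)=\begin{cases}
g(t_l)\,e^{\lambda_l(x-t_l)}, & x\le t_l,\\
g(t_m)\,e^{\lambda_m(x-t_m)}, & t_l<x<t_r,\\
g(t_r)\,e^{\lambda_r(x-t_r)}, & x\ge t_r .
\end{cases}
$$

Each piece of $\log h$ lies on a tangent to $\log g$, so $f\le g\le h$ by Lemma G. The curve is integrable if and only if $\lambda_l>0>\lambda_r$. In that case its pieces have areas

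$$
p_l=\frac{g(t_l)}{\lambda_l},\qquad
p_m=2g(t_m)\int_0^\delta\cosh(\lambda_m y)\,dy,\qquad
p_r=\frac{g(t_r)}{|\lambda_r|}, \tag{2}
$$

and the generator, without its squeeze steps, reads as follows.

**Devroye's generator, $\rho\ge1$**

```
repeat
    draw J from {l, m, r} with probabilities proportional to p_l, p_m, p_r
    draw E standard exponential and V, W uniform on [0,1], independently
    if J = l:  X ← t_l − E/λ_l
    if J = r:  X ← t_r + E/|λ_r|
    if J = m:  X ← t_l + log(1 + W(exp(2δλ_m) − 1))/λ_m
               (X ← t_l + 2δW when λ_m = 0)
until V h(X) ≤ f(X)
return X
```

The number of iterations is geometric with mean $\int h=p_l+p_m+p_r$.

**Theorem 1.** *Let $D>1$. For all $\rho\ge1$ and $\lambda\in\mathbb R$, we have $\lambda_l>0>\lambda_r$ and*

$$
p_l+p_m+p_r\;\le\;2c\left(\sinh D+\frac1{D-1}\right)\;<\;1.12\left(\sinh D+\frac1{D-1}\right).
$$

**Remark: the tail weights.** The expressions printed for $p_l$ and $p_r$ in Devroye (1993) carry additional factors $e^{-\delta\lambda_l}$ and $e^{\delta\lambda_r}$. Integrating $h$ gives (2), and these are the weights that the generator needs. Both factors are less than one when $\lambda_l>0>\lambda_r$, so Theorem 1 bounds the printed expressions as well. It therefore contains the original theorem under either definition.

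**Remark: related work.** Our proof uses the substitution $x=\rho\tan\theta$ and the concavity of $\log\cos$. Both are familiar from the Pearson IV distribution, the conjugate prior of this family (Devroye, 1986, p. 308; Devroye and Hill, 2025, 2026). Up to a factor that depends only on $\rho$, the function $g$ is the saddlepoint approximation of $f$ (Daniels, 1954). The height bound (i) then expresses the standard fact that a deviance is non-negative (see Jørgensen, 1997). Our contribution is to pair it with the slope bound (ii).

Uniform bounds are also known for other dominating curves. Hörmann (1995) and Devroye (2014) build three-piece curves around the mode; see Power (2026) for a recent application. Devroye and Hill (2025) treat the betaized Meixner-Morris density by squeezing it between log-concave functions and applying general inequalities that relate the mode, mean and variance. We need neither the mode nor such inequalities.

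## 4. The choice of $D$

For the originally recommended value $D=4$, Theorem 1 bounds the expected number of iterations by $31$. This is close to the truth. Indeed, when $\rho=1$ and $\lambda\to\infty$, we have $\sigma g(t_m)=e^{-2/3}$ and $\sigma\lambda_m\to-1$, so that $p_m\to2e^{-2/3}\sinh4>28$. Smaller values of $D$ are therefore of interest. The following supplement, which is not needed for Theorem 1, shows how far one can go.

**Theorem 2.** *Let $D\ge1$. For all $\rho\ge1$ and $\lambda\in\mathbb R$, we have $\lambda_l>0>\lambda_r$ and*

$$
p_l+p_m+p_r\le c\left(2\sinh D+\frac{e+1}{D}\right).
$$

*If $0<D<1$, then $h$ is not integrable for $\rho=1$ and all sufficiently large $\lambda$.*

With $D=1$, the expected number of iterations is thus less than $6.07\,c<3.4$. On the other hand, $p_m\ge2\delta g(t_m)=2cD$ by (2), and this is at least $8c$ when $D\ge4$. Hence, for every $\rho\ge1$ and every $\lambda$, the choice $D=1$ needs fewer iterations on average than any $D\ge4$.

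## 5. Proofs

Throughout this section, we write

$$
\lambda=\tan\alpha,\qquad x=\rho\tan\theta,\qquad w=\frac{\cos\theta}{\sqrt\rho},\qquad \alpha,\theta\in\left(-\frac\pi2,\frac\pi2\right).
$$

Then $\sigma=\sqrt\rho/\cos\alpha$, and (1) becomes

$$
g(x)=c\,w\,\exp\Big(\rho\,\big[\log\cos\alpha-\log\cos\theta+(\alpha-\theta)\tan\theta\big]\Big). \tag{3}
$$

Differentiating the logarithm of (1) gives

$$
\frac{g'(x)}{g(x)}=\alpha-\theta-\frac{x}{\rho^2+x^2}=\alpha-\theta-\frac{w\sin\theta}{\sqrt\rho}. \tag{4}
$$

**Proof of Lemma G.** The right side of (4) equals $\alpha-\theta-\sin(2\theta)/(2\rho)$. Its derivative in $\theta$ is $-1-\cos(2\theta)/\rho\le0$. Since $\theta$ increases with $x$, the function $g$ is log-concave.

Binet's first formula (Whittaker and Watson, 1927, §12.31) states that for $\Re z>0$,

$$
\Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z+R(z)},\qquad R(z)=\int_0^\infty\psi(t)e^{-tz}\,dt,
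$$

where

$$
\psi(t)=\frac1t\left(\frac12-\frac1t+\frac1{e^t-1}\right)=\sum_{k\ge1}\frac{2}{t^2+4\pi^2k^2}.
$$

The series comes from the partial fraction expansion of $\coth$. It shows that $0<\psi\le1/12$, and so $|R(z)|\le1/(12\,\Re z)$. Take $z=(\rho+ix)/2$, which has modulus $\rho/(2\cos\theta)$ and argument $\theta$. Then

$$
|\Gamma(z)|^2=2\pi\left(\frac{\rho}{2\cos\theta}\right)^{\rho-1}e^{-x\theta-\rho+2\Re R(z)} .
$$

Substitution in the formula for $f$ yields $f(x)/g(x)=\exp\big(2\Re R(z)-1/(3\rho)\big)\le1$. ∎

**Proof of Theorem 1.** The concave function $\log\cos$ lies below its tangent at $\theta$, so the square bracket in (3) is non-positive. As $\rho\ge1$, formulas (3) and (4) give, for every $x$,

$$
g(x)\le cw,\qquad\left|\frac{g'(x)}{g(x)}-(\alpha-\theta)\right|\le w. \tag{5}
$$

The subtraction formula for the sine gives

$$
\sin(\alpha-\theta)=(\tan\alpha-\tan\theta)\cos\alpha\cos\theta=\frac{t_m-x}{\sigma}\,w. \tag{6}
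$$

Let $x$ be $t_l$ or $t_r$. By (6), $|\alpha-\theta|\ge|\sin(\alpha-\theta)|=Dw$. By (5), $g'(x)/g(x)$ then has absolute value at least $(D-1)w$ and has the sign of $\alpha-\theta$, which is the sign of $t_m-x$. Hence $\lambda_l>0>\lambda_r$, and each of $p_l$ and $p_r$ is at most

$$
\frac{cw}{(D-1)w}=\frac{c}{D-1}.
$$

At $x=t_m$, we have $\theta=\alpha$ and $w=1/\sigma$. Thus (5) reads $g(t_m)\le c/\sigma$ and $|\lambda_m|\le1/\sigma$, and

$$
p_m\le\frac{2c}{\sigma}\int_0^{D\sigma}\cosh(y/\sigma)\,dy=2c\sinh D .
$$

Adding the three bounds and using $c<0.56$ completes the proof. ∎

**Proof of Theorem 2.** Let $D\ge1$. The bound $p_m\le2c\sinh D$ still holds, as does $|\alpha-\theta|\ge Dw$ at $t_l$ and $t_r$. Since $g$ is unchanged when $(x,\lambda)$ is replaced by $(-x,-\lambda)$, we may assume that $\lambda\ge0$.

At $t_r$ we have $\theta>\alpha\ge0$, so (4) gives $-\lambda_r\ge Dw$, and $p_r\le c/D$. If $\theta\le0$ at $t_l$, then likewise $\lambda_l\ge Dw$ and $p_l\le c/D$.

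It remains to consider $x=t_l$ with $0<\theta<\alpha$. Put $q=\cos\alpha/\cos\theta>0$. By (6),

$$
q=\cos(\alpha-\theta)-\sin(\alpha-\theta)\tan\theta\le1-\frac{D\sin\theta}{\sqrt\rho}.
$$

From (4) and $D\ge1$, we get

$$
\lambda_l\ge w\left(D-\frac{\sin\theta}{\sqrt\rho}\right)\ge Dw\left(1-\frac{D\sin\theta}{\sqrt\rho}\right)\ge Dwq>0 .
$$

The bracket in (3) is non-positive, so replacing the factor $\rho$ in front of it by $1$ gives an upper bound. Also, $\alpha-\theta<\pi/2-\theta\le\cot\theta$. Therefore

$$
g(t_l)\le c\,w\,q\,e^{(\alpha-\theta)\tan\theta}\le e\,c\,w\,q,
$$

and $p_l\le ec/D$. This proves the first assertion.

Now let $0<D<1$, $\rho=1$ and $\lambda\to\infty$. Then $t_l\sim(1-D)\lambda$, and (4) gives

$$
\lambda_l=\arctan\frac1{t_l}-\arctan\frac1\lambda-\frac{t_l}{1+t_l^2}=-\frac1\lambda+O(\lambda^{-3}).
$$

For large $\lambda$ this is negative, and the left piece of $h$ has infinite area. ∎
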